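# Selecting Unit-Step Reversible Mappings for Multiple Histograms: NP-Hard but Approximable in Two Dimensions, Hard to Approximate in Three

Claude

*Autonomous unpublished manuscript*

Given a family of $d$-dimensional histograms, a unit-step reversible mapping sends each bin $x$ to a non-empty subset of $x+\{0,1\}^d$ so that different bins of a histogram receive disjoint subsets. Such a mapping defines a reversible data hiding scheme with a capacity and a distortion. For $d=1$, selecting the best mapping is the bin selection problem of multiple histograms modification, which a dynamic program solves. For $d=2$, it is the design problem of pairwise prediction-error expansion.

We determine how the complexity of this selection depends on $d$, measuring running time in the number of bins plus the total count of the histograms. For $d=2$ and every fixed $\varepsilon>0$, we approximate the whole optimal capacity-distortion curve in polynomial time, within a factor $1-\varepsilon$ in capacity and $1+\varepsilon$ in distortion. Exact optimization for $d=2$ is NP-hard, even for one non-increasing histogram obtained by slightly perturbing and rounding a Laplacian. For every fixed $d\ge3$, no such approximation scheme exists unless P = NP.

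**Keywords:** reversible mapping selection, multiple histograms modification, pairwise prediction-error expansion, local search, approximation scheme, NP-hardness

## 1. INTRODUCTION

Given a histogram $h:\{0,\dots,m-1\}^d\to\mathbb Z_{\ge0}$, a reversible mapping $f$ assigns pairwise disjoint non-empty sets $f(x)\subseteq x+\{0,1\}^d$ to its bins. A sample in bin $x$ carries $\log_2|f(x)|$ message bits by moving to one of the points of $f(x)$, and disjointness lets the receiver recover $x$. Given $n$ histograms and a payload $T$, the reversible mapping selection problem (RMS problem) asks for mappings of total capacity at least $T$ and least total distortion.

This problem is the optimization step of histogram-based reversible data hiding when each prediction error may move by at most one, away from zero. The case $d=1$ corresponds to the multiple histograms modification (MHM) method of Li et al. [2]. The case $d=2$ comes from the pairwise prediction-error expansion of Ou et al. [3], who showed that modifying two errors jointly can lower the distortion. Both methods are surveyed in [7], and Appendix A explains the correspondence.

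In [1], Jhong and Wu give provably optimal dynamic programs for selecting one bin pair in each one-dimensional histogram. Qi et al. [4] treat a restricted form of that problem. However, these programs list the choices for a histogram, and a two-dimensional histogram has exponentially many. Two-dimensional methods therefore select from a short list of mappings [5] or adapt a mapping by heuristic search [6]. In [8], Wu shows that weighted bipartite matching finds the best shifts once the expansion bins are fixed, and leaves the selection of many expansion bins to enumeration or future heuristics. We know of no earlier approximation scheme for $d=2$, and of no hardness result for this problem with polynomially bounded counts.

In this paper, we settle for every fixed dimension whether the problem has an exact algorithm or an approximation scheme, assuming P ≠ NP. Polynomial time always means polynomial in the number of bins plus the total count.

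- For $d=1$, the problem is solvable exactly in polynomial time (Theorem 1).
- For $d=2$ and fixed $\varepsilon>0$, one can compute in polynomial time a list that matches every mapping within a factor $1-\varepsilon$ in capacity and $1+\varepsilon$ in distortion (Theorem 2). If time-sharing between two mappings is allowed, the capacity loss is at most one bit (Theorem 3).
- For $d=2$, exact optimization is NP-hard, even for one non-increasing and nearly Laplacian histogram whose decay rate is part of the input (Theorem 4).
- For each fixed $d\ge3$, computing the list of Theorem 2 is NP-hard for some constant $\varepsilon>0$ (Theorem 5).

The main obstacle in two dimensions is that expanding one bin can force a chain of shifts across the whole histogram. We use a local search that changes the number of images of a few bins and then recomputes all shifts. Analyzing local search through a planar exchange graph goes back to Mustafa and Ray [9] and Chan and Har-Peled [10]. The new ingredient here is a random decomposition of the difference of two mappings into alternating trails. After a small weight of bins is ignored, each trail interacts with only a bounded number of others, however long it is.

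## 2. Reversible Mapping Selection Problem

In this section, we define the problem and our notion of approximation. The dimension $d$ is a constant, and logarithms are binary. For $v\in\mathbb Z_{\ge0}^d$, let $|v|$ be the sum of its coordinates, called its *level*. For $v\in\{0,1\}^d$, this is also its squared Euclidean norm.

The input consists of $n$ histograms on $\{0,\dots,m-1\}^d$. Points of $\{0,\dots,m\}^d$ are called *slots* when they serve as images. Bins and slots of different histograms are regarded as different objects, so a single letter $h$ denotes all the histograms and a single letter $f$ denotes all their mappings. The input size is
$$N=nm^d+\sum_x h(x).$$
From now on, "mapping" means reversible mapping. The *capacity* and the *distortion* of $f$ are
$$C(f)=\sum_x h(x)\log|f(x)|,\qquad D(f)=\sum_x\frac{h(x)}{|f(x)|}\sum_{y\in f(x)}|y-x| .$$

**Problem.** (Reversible Mapping Selection Problem) Given the histograms and an integer $T\ge1$, minimize $D(f)$ subject to $C(f)\ge T$.

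**Problem.** (Ratio RMS Problem) On the same input, minimize $D(f)/C(f)$ subject to $C(f)\ge T$.

The second problem is the $d$-dimensional form of the general MHM problem of [1, 2]. For approximation, we use the approximate Pareto sets of Papadimitriou and Yannakakis [11].

**Definition 1.** An *$\varepsilon$-curve* is a list of mappings such that, for every mapping $g$, some $f$ in the list satisfies $C(f)\ge(1-\varepsilon)C(g)$ and $D(f)\le(1+\varepsilon)D(g)$.

Thus one $\varepsilon$-curve approximates both problems for all feasible payloads at once.

## 3. Primitive Algorithms for the RMS Problem

We first record two facts that follow from standard methods.

**Theorem 1.** *For $d=1$, the RMS problem and the ratio RMS problem can be solved with $O(nmN)$ arithmetic operations.*

**Proof.** If $b+1\in f(b)$, every bin after $b$ must shift by one. So in one histogram it suffices to consider the identity and, for each $b$, the mapping that fixes the bins before $b$, expands $b$, and shifts the rest. These $m+1$ candidates have integer capacities, and suffix sums give their distortions.

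Let $B[i,u]$ be the least distortion on the first $i$ histograms with capacity exactly $u$. Put $B[0,0]=0$, and give unattainable entries the value $\infty$. Then
$$B[i,u]=\min_g\{B[i-1,u-C(g)]+D(g)\},$$
where $g$ ranges over the candidates for histogram $i$. Finally, minimize $B[n,u]$ or $B[n,u]/u$ over $T\le u\le N$. $\square$

**Remark 1.** With all $O(m^2)$ bin pairs as candidates, the same recurrence solves the general MHM problem as stated in [1] with $O(nm^2N)$ operations.

The *size vector* of $f$ is the function $k(x)=|f(x)|$. A vector is *feasible* if it is the size vector of some mapping. The next lemma is a form of the matching observation in [8].

**Lemma 1.** *In polynomial time, one can decide whether $k$ is feasible and, if so, find a mapping $F[k]$ of least distortion with size vector $k$.*

**Proof.** Give bin $x$ supply $k(x)$ and each slot capacity one. For $y\in x+\{0,1\}^d$, give the edge from $x$ to $y$ the cost $h(x)|y-x|/k(x)$. The integral flows that route all supplies are exactly the mappings with size vector $k$, and cost equals distortion. So a minimum-cost flow gives $F[k]$. $\square$

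## 4. Approximation Algorithms for the Two-Dimensional RMS Problem

Throughout this section, $d=2$. Each bin contributes at most $2h(x)$ to $C$ and at most $2h(x)$ to $D$. A bin with two or more images contributes at least $h(x)$ to $C$ and at least $h(x)/2$ to $D$. For mappings $f,g$, put
$$Z=\{x:|f(x)|\ne|g(x)|\},\qquad W=\sum_{x\in Z}h(x).$$
It follows that
$$C(g)\le4D(g),\qquad W\le C(f)+C(g),\qquad W\le2D(f)+2D(g).\tag{1}$$

We use the planar case of a theorem of Klein, Plotkin and Rao.

**Lemma 2** ([12])**.** *Let a planar graph have non-negative edge weights, and let $0<\beta\le1$. One can delete edges carrying at most a $\beta$ fraction of the total weight so that any two vertices that remain connected are joined, in the original graph, by a path of $O(1/\beta)$ edges.*

The next lemma is the core of both algorithms.

**Lemma 3.** *For every $0<\gamma\le1$ there is an integer $r(\gamma)\le2^{O(1/\gamma^2)}$ with the following property. For any mappings $f,g$, there are mappings $f_1,\dots,f_s$ such that, with $\Delta C_j=C(f_j)-C(f)$ and $\Delta D_j=D(f_j)-D(f)$:*

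1. *the size vectors of $f_j$ and $f$ differ in at most $r(\gamma)$ bins, all in $Z$;*
2. $\sum_j\Delta D_j\le D(g)-D(f)+\gamma W$;
3. $0\le\sum_j\Delta C_j-\bigl(C(g)-C(f)\bigr)\le\gamma W$, *and* $\sum_j|\Delta C_j|\le3W$.

**Proof.** Draw each slot at its lattice point and each bin $x$ at $x+(\frac12,\frac12)$. Join each bin to its four possible images. Using a separate drawing for each histogram, we get a planar bipartite graph, and a mapping is a set of its edges.

Let $E$ be the set of edges that belong to exactly one of $f,g$. Direct those of $g$ from bin to slot, and those of $f$ from slot to bin. At a bin $x$, out-degree minus in-degree equals $|g(x)|-|f(x)|$. Call $x$ *growing* if this number is positive and *shrinking* if it is negative.

*Step 1: threads.* A slot has at most one incoming and one outgoing edge. If it has both, pair them.

At a growing bin, leave a uniformly random set of $|g(x)|-|f(x)|$ outgoing edges unpaired. At a shrinking bin, leave a uniformly random set of $|f(x)|-|g(x)|$ incoming edges unpaired. Make these choices independently. Each bin now has equally many remaining incoming and outgoing edges. Pair them without crossings by a fixed rule: repeatedly remove an incoming and an outgoing edge that are consecutive in the cyclic order.

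The pairs partition $E$ into directed trails, open or closed, which we call *threads*.

Taking the symmetric difference of $f$ with any union of threads gives a mapping. Indeed, two edges of $E$ at a slot are switched together, and a slot whose only edge in $E$ belongs to $g$ is unused by $f$. The number of images of $x$ changes only through thread ends at $x$. It therefore stays between $|f(x)|$ and $|g(x)|$, and in particular stays positive.

*Step 2: bad bins.* Choose $L=O(\log(2/\gamma))$ with $(3/4)^L\le\gamma/20$. A bin of $Z$ has at most four edges and unequal in- and out-degrees, so it has at most one pair. A thread *passes through* the bin if it uses this pair.

Suppose that a growing bin $x$ has a pair. Walk backward from that pair along its thread, until the thread ends or returns to $x$. Call $x$ *bad* if the walk passes through at least $L$ other growing bins.

When the walk first reaches another growing bin, it does so along an outgoing edge of that bin, and the random choice there has not yet been examined. With conditional probability at least $1/4$, this edge is unpaired and the walk ends. Hence $x$ is bad with probability at most $(3/4)^L$.

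Define bad shrinking bins symmetrically, by walking forward and counting shrinking bins. The same bound holds. Fix an outcome in which the bad bins have total weight at most $\gamma W/20$, and call the other bins of $Z$ *good*.

Every thread passes through at most $L$ good growing bins. On an open thread, only the first $L$ growing bins passed through can be good. On a closed thread passing through more than $L$ growing bins, none of them is good. Symmetrically, every thread passes through at most $L$ good shrinking bins.

*Step 3: grouping the threads.* Draw a small circle around each bin. Erase the drawing inside it, and join paired edges by disjoint chords. The threads become pairwise disjoint curves.

For each good bin $x$, add the arcs of its circle between consecutive edges of $E$, and give each arc weight $h(x)$. Now contract every thread to a vertex. The result is a planar multigraph of total edge weight at most $4W$. By Step 2, a thread meets the circles of good bins in at most $4L+2$ points, including its two ends. So the maximum degree is at most $8L+4$.

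Discard loops, merge parallel edges by adding their weights, and apply Lemma 2 with $\beta=\gamma/80$. Each resulting component contains at most $(8L+4)^{O(1/\gamma)}$ threads. Let $f_j$ be the symmetric difference of $f$ with the threads of component $j$. Since a thread has at most two ends, property 1 follows.

*Step 4: the error.* Call a bin of $Z$ *split* if its edges belong to threads in more than one component. A split good bin $x$ has a deleted arc, of weight $h(x)$. Thus the split bins have total weight at most $\gamma W/20+\gamma W/20=\gamma W/10$.

A bin outside $Z$ has the same number of images in $f$, $g$ and all the $f_j$. Its distortion is therefore a sum of fixed edge costs. Each edge of $E$ is switched in exactly one $f_j$, so the changes at this bin add up exactly to its change from $f$ to $g$. The same holds at an unsplit bin of $Z$, since it agrees with $g$ in one $f_j$ and with $f$ in all others.

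A split bin is changed in at most four of the $f_j$, and its distortion always lies in $[0,2h(x)]$. It contributes an error of at most $10h(x)$. This proves property 2.

For capacity, the size changes at a bin all have the same sign, and their sum $|g(x)|-|f(x)|$ has absolute value at most three. Each unit changes the logarithm by at most one. This gives $\sum_j|\Delta C_j|\le3W$, and an error of at most $3h(x)$ that occurs only at split bins. The error is non-negative, because the concave function $t\mapsto\log(|f(x)|+t)-\log|f(x)|$ vanishes at zero and so is subadditive on arguments of the same sign. This proves property 3. $\square$

We now turn Lemma 3 into an algorithm called **Local-RMS**. Assume that $1/\varepsilon$ is an integer. In this algorithm and its analysis, replace $\log3$ by a fixed rational number in $[3/2,2]$ within a factor $1\pm\varepsilon$ of it. The logarithm remains increasing and concave on $\{1,2,3,4\}$, so (1) and Lemma 3 still hold. Capacities and distortions are now multiples of a fixed fraction, so each has $O(N)$ possible values. Put
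$$\gamma=\varepsilon^3/64,\qquad r=r(\gamma),\qquad\tau=\varepsilon^3/(48r).$$

**Local-RMS** with input $h$

1. Put the identity mapping in the output list.
2. For each pair $(C^*,D^*)$ of possible positive values, call $x$ *heavy* if $h(x)>\tau C^*$ and *light* otherwise. Define
$$\Psi(f)=\frac{D(f)}{D^*}+\frac1{\varepsilon^2}\left(\frac{C(f)}{C^*}-1\right)^2 .$$
For each feasible $k$ that equals one except on at most $1/\tau$ heavy bins, do the following:

   (a) While some feasible $k'$, obtained from $k$ by changing at most $r$ light bins, has $\Psi(F[k'])<\Psi(F[k])$, replace $k$ by $k'$.

   (b) Add $F[k]$ to the list.

**Theorem 2.** *For $d=2$ and every fixed $\varepsilon>0$, an $\varepsilon$-curve can be computed deterministically in time polynomial in $N$.*

**Proof.** There are $N^{O(1/\tau)}$ runs of step (a). Each makes $O(N^2)$ improvements, since $\Psi$ depends only on $(C,D)$. Each improvement takes $N^{O(r)}$ time by Lemma 1.

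Let $g$ be any mapping. If $C(g)=0$, the identity suffices. Otherwise consider the run with $(C^*,D^*)=(C(g),D(g))$ whose initial vector agrees with the size vector of $g$ on the heavy bins. At most $1/\tau$ heavy bins have more than one image under $g$. The initial vector is feasible: take $g$ and keep only a nearest image of each light bin. This increases neither capacity nor distortion, so initially $\Psi\le1+\varepsilon^{-2}$.

Let $f$ be the output of this run, and put
$$u=C(f)/C^*-1,\qquad v=D(f)/D^* .$$
The bound on $\Psi$ gives $|u|\le2$. By (1), $W\le4C^*\le16D^*$.

Apply Lemma 3 to $f,g$. All bins of $Z$ are light, so the stopping rule gives $\Psi(f_j)\ge\Psi(f)$. That is,
$$\frac{\Delta D_j}{D^*}+\frac1{\varepsilon^2}\left(2u\frac{\Delta C_j}{C^*}+\Bigl(\frac{\Delta C_j}{C^*}\Bigr)^2\right)\ge0 .\tag{2}$$
Moreover, $|\Delta C_j|\le2r\tau C^*$. Hence Lemma 3 yields
$$\sum_j\frac{\Delta D_j}{D^*}\le1-v+16\gamma,\qquad 2u\sum_j\frac{\Delta C_j}{C^*}\le-2u^2+16\gamma,\qquad\sum_j\Bigl(\frac{\Delta C_j}{C^*}\Bigr)^2\le24r\tau .$$
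Summing (2) over $j$, we obtain
$$v+\frac{2u^2}{\varepsilon^2}\le1+\frac{32\gamma+24r\tau}{\varepsilon^2}=1+\varepsilon .$$
Therefore $v\le1+\varepsilon$ and $|u|\le\varepsilon$.

With the true value of $\log3$ restored, the capacity factor is at least $(1-\varepsilon)^2/(1+\varepsilon)\ge1-3\varepsilon$. Running the algorithm with $\varepsilon/3$ proves the theorem. $\square$

**Remark 2.** The exponent of $N$ in this analysis is $2^{\mathrm{poly}(1/\varepsilon)}$. We make no claim about practical running time.

### 4.1 Another algorithm, which loses at most one bit

A *mixture* is a probability distribution on mappings. Its capacity and distortion are the corresponding averages. For a feasible payload $T$, let $D_T$ be the least distortion of a mixture of capacity at least $T$. Mixing with the identity shows that
$$D_T\le T\cdot D(g)/C(g)\le D(g)\qquad\text{whenever }C(g)\ge T .$$
So $D_T$ is a lower bound on the distortion in both problems of Section 2. The following algorithm combines the solutions for two neighboring Lagrange multipliers, as in Jain and Vazirani [13]. Let $0<\varepsilon\le1$, and choose $\gamma\le\varepsilon/10$ with $1/\gamma$ an integer.

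**Mixed-RMS** with input $h,T$

1. For $\lambda=0,\gamma,2\gamma,\dots,3N$, start from $k\equiv1$. Change at most $r(\gamma)$ entries of $k$ at a time, keeping it feasible, as long as this can decrease $D(F[k])-\lambda C(F[k])$. Call the final mapping $f^\lambda$.
2. If every $f^\lambda$ has capacity below $T$, output $f^{3N}$.
3. Otherwise take the first $\lambda$ with $C(f^\lambda)\ge T$. Output the mixture of $f^{\lambda-\gamma}$ and $f^\lambda$ whose capacity is exactly $T$.

**Theorem 3.** *For $d=2$, fixed $\varepsilon$, and every feasible integer $T\ge1$, **Mixed-RMS** runs in polynomial time. It outputs a mixture of at most two mappings with capacity at least $T-1$ and distortion at most $(1+\varepsilon)D_T$.*

**Proof.** Every capacity has the form $i+j\log3$ with integers $0\le i,j\le2N$, and every distortion is a multiple of $1/12$. So each search makes $O(N^3)$ improvements. Comparisons reduce to comparing powers of $2$ and $3$ with polynomially bounded exponents. Thus the running time is polynomial.

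Apply Lemma 3 to $f^\lambda$ and any $g$. Local optimality gives $\sum_j(\Delta D_j-\lambda\Delta C_j)\ge0$. By properties 2 and 3 and by (1),
$$(1-2\gamma)D(f^\lambda)-\lambda C(f^\lambda)\le(1+2\gamma)D(g)-\lambda C(g).$$
Averaging over an optimal mixture gives
$$(1-2\gamma)D(f^\lambda)\le(1+2\gamma)D_T+\lambda\bigl(C(f^\lambda)-T\bigr).\tag{3}$$

In step 2 the last term of (3) is negative, which proves the distortion bound. Since $D_T\le2N$ and $\lambda=3N$, (3) also gives $T-C(f^{3N})\le1$.

In step 3 we have $\lambda>0$, because $C(f^0)=0$. Average the two instances of (3) with the weights of the output mixture. Their last terms contribute at most $\gamma T$, which is at most $4\gamma D_T$ by (1). The output distortion is therefore at most
$$\frac{1+6\gamma}{1-2\gamma}D_T\le(1+\varepsilon)D_T.\qquad\square$$

## 5. Hardness of the RMS Problem

Both reductions first construct one summable weight function $h\ge0$ on all of $\mathbb Z_{\ge0}^d$, and then round it. Mappings on this infinite domain are defined as before. For a parameter $\lambda>0$, write $\Phi(f)=\lambda C(f)-D(f)$.

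We bound $\Phi$ by giving the slots summable prices $p\ge0$. The *gain* of a non-empty set $S\subseteq\{0,1\}^d$ at bin $x$ is
$$G_x(S)=h(x)\Bigl(\lambda\log|S|-\frac1{|S|}\sum_{v\in S}|v|\Bigr)+p(x)-\sum_{v\in S}p(x+v).$$
Write $o$ for the zero vector, so that $G_x(\{o\})=0$. Let $G_x^*=\max_SG_x(S)$, call the maximizers the *best sets* of $x$, and put $U=\sum_xG_x^*$.

**Lemma 4.** *Every mapping satisfies*
$$U-\Phi(f)=\sum_x\bigl(G_x^*-G_x(f(x)-x)\bigr)+\sum_{y\text{ unused}}p(y).$$

**Proof.** In $\sum_xG_x(f(x)-x)$, every price is added once and the price of every used slot is subtracted once. All sums converge absolutely. $\square$

For integers $H,m$, let $\hat h=\lfloor Hh\rfloor$ on $\{0,\dots,m-1\}^d$ and $\hat h=0$ elsewhere. A hat marks quantities computed with $\hat h$. Every mapping of the infinite domain restricts to the box. Conversely, every mapping of the box extends by sending each outside bin $x$ to $x+(1,\dots,1)$. In both directions,
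$$|\hat\Phi(f)-H\Phi(f)|\le(\lambda+1)d\Bigl(m^d+H\sum_{|x|\ge m}h(x)\Bigr).\tag{4}$$

### 5.1 Exact optimization in two dimensions

A *row program* starts with a row containing the single bit $1$. It applies a given sequence of the following operations at given places in the row.

- SPLIT replaces $s$ by any two bits with sum $s$.
- COPY replaces $s$ by $(s,s)$.
- MERGE replaces adjacent bits $(s,t)$ by $s+t$, and fails if both are $1$.
- TEST leaves a bit unchanged, and fails if it is $0$.

The program is *satisfiable* if some choices at the SPLITs avoid all failures.

**Lemma 5.** *Satisfiability of row programs is NP-hard.*

**Proof.** We build a sequence of subroutines.

*Constants.* From $(s,1)$, SPLIT gives $(s,t,1-t)$. Merging and testing the first two bits forces $t=1-s$ and leaves $(1,s)$. Thus a constant $1$ can cross any bit in either direction. COPY creates more constants. So we can bring in constants where needed and move them away afterward.

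*Erasure and negation.* From $(s,1)$, SPLIT and COPY give $(s,t,t,1-t)$. Merging and testing the first two bits leaves $(1,1-s,s)$. Merging the last two now leaves only constants, which erases $s$. Erasing just the last bit instead negates $s$.

*Guessing and equality.* To guess a bit, split a constant and erase one part. To require two adjacent bits to be equal, negate one, merge them, and test. This replaces them by a constant.

*Exclusive or.* Split $(s,t)$ into $(s_1,s_2,t_1,t_2)$, require $s_2=t_1$, and merge $s_1$ with $t_2$. In each of the four cases there is a run without failure, and every such run returns $s\oplus t$.

*Exchange.* Copying and the standard crossover made of three exclusive ors give $(s,t)\to(s,s\oplus t,s\oplus t,t)\to(t,s)$.

Now take an instance of one-in-three satisfiability without negations, which is NP-complete [14]. Guess its variables. For each clause, bring copies of its three variables together, merge them, and test the result. $\square$

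**Theorem 4.** *For $d=2$, the RMS problem and the ratio RMS problem are NP-hard under Turing reductions, with $N$ as the input size. For every fixed $\alpha_0>0$, this holds even for a single histogram that is non-increasing in both coordinates and has the form*
$$\hat h(x)=\bigl\lfloor(1+\alpha(x))H\theta^{x_1+x_2}\bigr\rfloor,\qquad|\alpha(x)|\le\alpha_0,$$
*where $H$ and $\theta\in(0,1)$ depend on the instance.*

**Proof.** Write $a=(1,0)$, $b=(0,1)$ and $c=(1,1)$. We reduce from Lemma 5.

*Step 1: drawing the program.* The *position* of $x$ is $x_1-x_2$. A step $a$ increases it by one, and a step $b$ decreases it by one. Each bit is drawn as a lattice path, called a *track*. At each level, the order of the tracks by position is their order in the row. The first track starts at $c$. Except inside an operation, neighboring tracks differ in position by at least four.

The operations are drawn one after another, separated by two steps $a$ of all tracks.

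- A SPLIT at $x$ has the branches $x+a,\,x+2a$ and $x+b,\,x+2b$.
- A COPY at $x$ has the branches $x+a,\,x+2a,\,x+3a$ and $x+c,\,x+c+b$.
- In a MERGE, two neighboring tracks step toward each other until they meet.
- A TEST marks one bin of a track.

During a SPLIT or COPY, all other tracks step away from the operation. During a MERGE, each other track copies the steps of the nearer merging track. After the last operation, all tracks continue forever in direction $a$.

Each operation increases the largest gap by at most a constant. So all operations lie below a level $K$ that is polynomial in the length of the program. Two track points differ by $a$ or $b$ only if they are consecutive in the drawing, with one exception: the points $x+a$ and $x+c$ after a COPY at $x$.

*Step 2: weights and prices.* Choose an integer $\mu\ge\max\{100,\,2K+2,\,1/\alpha_0\}$ of polynomial size, and put
$$\theta=\frac\mu{\mu+1},\qquad\eta=\mu^{-3},\qquad\Lambda=\mu-\theta-1,\qquad\lambda=\frac32+\frac\Lambda{1+4\eta}.$$
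For $x\ne o$, let
$$h(x)=(1+\alpha(x))\theta^{|x|},\qquad p(x)=(\mu+1+\pi(x))\theta^{|x|},$$
with the following perturbations.

| Type of $x$ | $\alpha(x)$ | $\pi(x)$ |
|---|---|---|
| off the tracks | $2\eta$ | $\eta$ |
| COPY | $4\eta$ | $0$ |
| TEST | $-\eta$ | $0$ |
| any other track point | $0$ | $0$ |

At the origin, set $h(o)=1+1/\mu$ and $p(o)=0$. Since $(1+4\eta)\theta<1-\eta$, the weights decrease in both coordinates.

*Step 3: the best sets.* Let $x\ne o$, and divide all gains by $\theta^{|x|}$. If $\eta$ were zero, the slots $x$, $x+a$ and $x+c$ would have normalized prices $\mu+1$, $\mu$ and $\mu-\theta$, and $\lambda$ would be $\mu+\frac12-\theta$. The normalized gains would be as follows.

| $S$ | Gain |
|---|---|
| $\{o\},\{a\},\{b\},\{a,c\},\{b,c\}$ | $0$ |
| $\{c\}$ | $\theta-1$ |
| $\{o,a\},\{o,b\}$ | $-\theta$ |
| $\{o,c\}$ | $-1/2$ |
| $\{a,b\}$ | $1/2-\theta$ |
| three or four elements | at most $-1$ |

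The actual $\eta$ changes $\lambda$ by at most $4\eta\mu$, and changes each entry by at most $8\eta\mu+8\eta\mu+5\eta\le17/\mu^2$. So every negative entry stays below $-\eta$. For the sets in the first row, the exact normalized gains are $0$ for $\{o\}$ and
$$\{a\}:\quad-\alpha(x)+\pi(x)-\theta\pi(x+a),$$
$$\{a,c\}:\quad\frac{(\alpha(x)-4\eta)\Lambda}{1+4\eta}+\pi(x)-\theta\pi(x+a)-\theta^2\pi(x+c),$$
and likewise with $b$ in place of $a$. Substitution gives these best sets:

- Off the tracks, only $\{o\}$.
- At a COPY, exactly $\{o\}$ and $\{a,c\}$.
- At a TEST, only the single step to the next track point.
- At any other track point, $\{o\}$ and those of $\{a\},\{b\}$ that lead to a track point.

Every other set loses at least $\eta\theta^{|x|+1}$. This is at least $\eta/2$ when $|x|\le K$.

At the origin, $\{o,c\}$ has gain $(1+1/\mu)(\lambda-1)-(\mu-\theta)>0.4$. The sets $\{o,a\}$ and $\{o,b\}$ have gain at most $1-\theta<0.01$. All remaining gains are at most zero, since $\lambda h(o)<\mu+1$ and each of the slots $a,b,c$ costs more than $\mu-1$. So $\{o,c\}$ is the unique best set there. Only the origin and the TESTs have $G_x^*>0$. Hence $U>0.4$, and $U$ is computable in polynomial time.

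*Step 4: correctness.* Suppose that every bin of level at most $K$ takes a best set and every slot of level at most $K$ is used. Let a track point carry $1$ if its slot is used by another bin, and $0$ otherwise. Then a track bin leaves its own slot exactly when it carries $1$.

The origin puts $1$ on the first track. By Step 3, the bits propagate as in the program. At a MERGE, two ones would use the same slot. At a TEST, the bin must leave its slot. The exceptional step from $x+a$ to $x+c$ is never taken, since $x+a$ carries $1$ only when the COPY at $x$ already uses $x+c$. So the program is satisfiable.

By Lemma 4, an unsatisfiable program therefore forces $\Phi(f)\le U-\eta/2$ for every $f$. Conversely, given a run without failure, move the bins carrying $1$ as the run prescribes, give the origin $\{o,c\}$, and fix all other bins. This mapping $g$ uses every slot and only best sets, so $\Phi(g)=U$.

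*Step 5: rounding.* Take $m=\mu^2$ and $H=\mu^9$, so that $N$ is polynomial in $\mu$. Since $\theta^m\le2^{-\mu}$, the right side of (4) is at most $5\mu^5$. In the satisfiable case, $\hat\Phi(g)\ge HU-5\mu^5>0$. In the unsatisfiable case, every mapping has
$$\hat\Phi(f)\le HU-\mu^6/2+5\mu^5\le HU-45\mu^5 .$$

Solve either optimization problem for $T=1,\dots,N$. In the satisfiable case, $g$ gives each bin at most two images, so $\hat C(g)$ is one of these integers. For that $T$, an optimal solution $f$ of the RMS problem has $\hat\Phi(f)\ge\hat\Phi(g)$. So does an optimal solution of the ratio problem, because $\hat\Phi=\hat C\cdot(\lambda-\hat D/\hat C)$ and $\hat\Phi(g)>0$. Evaluating $\hat\Phi$ on the outputs to within one decides satisfiability. $\square$

### 5.2 Approximation in three or more dimensions

We use Petrank's theorem on bounded three-dimensional matching.

**Lemma 6** ([15])**.** *There is an $\varepsilon_0>0$ for which the following task is NP-hard. Given triples on $3q$ elements, each element lying in at most three triples, distinguish the existence of $q$ disjoint triples from the case in which every family of disjoint triples has size at most $(1-\varepsilon_0)q$.*

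**Theorem 5.** *For every fixed $d\ge3$ there is an $\varepsilon_d>0$ such that, unless P = NP, no algorithm computes an $\varepsilon_d$-curve in time polynomial in $N$, even for a single histogram.*

**Proof.** Take an instance of Lemma 6. We may assume that every element lies in a triple.

*Step 1: wires.* We draw in the first three coordinates, with unit vectors $e_1,e_2,e_3$, and keep the other coordinates zero. Represent triple number $t$ by the *triple bin* $z_t=(30t,0,0)$. Start one wire for each of its three elements, as follows:
$$z_t+e_1,\dots,z_t+10e_1,\ z_t+10e_1+e_3;\qquad z_t+e_2,\dots,z_t+10e_2,\ z_t+10e_2+e_3;\qquad z_t+e_3 .$$

From then on, all wires advance together by steps $(i,j,1)$ with $i,j\in\{0,1\}$. View their first two coordinates as tokens in the plane. Up to a common translation, one step can move any chosen token by one unit in any axis direction. A negative move is made by advancing all the other tokens.

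The tokens start at distinct points of $10\mathbb Z^2$. Give each element its own new destination in $10\mathbb Z^2$. Move the tokens to their elements' destinations one at a time. Apart from the first and last five moves, use lines on which a coordinate is $5$ modulo $10$. Tokens of different elements then stay at $\ell_\infty$-distance at least five. Afterward, extend all wires forever in direction $e_3$.

Let $R_w$ be the union of the wires of element $w$, and let $R=\bigcup_wR_w$. The construction has these properties.

- The sets $R_w$ are disjoint and contain no triple bin. No vector of $\{0,1\}^d$ leads from one of them to another.
- The cube $z_t+\{0,1\}^d$ meets $R$ exactly in $z_t+e_1$, $z_t+e_2$ and $z_t+e_3$.
- For some polynomially bounded $K$, all triple bins have level at most $K-d$. Above that level, each $R_w$ is a ray in direction $e_3$ with one point per level.

*Step 2: weights and best sets.* Put
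$$\lambda=\tfrac12,\qquad\theta=1-\tfrac1{10d},\qquad\rho(x)=\theta^{\max\{0,|x|-K\}} .$$
Note that $\theta^d\ge0.9$. Let $h=0$ on $R$, $h=12$ on the triple bins, and $h=6\rho$ on all other bins, which we call *walls*. Let $p=\rho$ on $R$ and $p=3\rho$ elsewhere.

Define $\varphi(k)=\frac12\log k-\frac{k-1}k$. Then $\varphi(k)\le(k-1)/10$ for every integer $k\ge1$. This is checked directly for $k\le8$, and later increments of $\varphi$ are below $\frac12\log\frac98<0.1$. For $|S|=k$, the coefficient of $h(x)$ in $G_x(S)$ is at most $\varphi(k)$ if $o\in S$, and at most $\varphi(k)-1/k$ otherwise.

At a wall $x$, every available slot costs at least $0.9\rho(x)$. For $S\ne\{o\}$, this gives
$$\frac{G_x(S)}{\rho(x)}\le\begin{cases}0.6(k-1)-0.9(k-1)\le-0.3&\text{if }o\in S,\\[2pt]2.4-0.3k-6/k\le-0.28&\text{if }o\notin S.\end{cases}$$
So $\{o\}$ is the only best set.

At a triple bin, let $S$ use $j\le3$ slots of $R$ and $i$ other slots, not counting the bin's own.

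- If $o\in S$ and $i=0$, the gains for $j=0,1,2,3$ are $0$, $-1$, $6\log3-10<-0.49$, and $0$.
- If $o\in S$ and $i\ge1$, the gain is at most $0.2j-1.8i\le-1.2$.
- If $o\notin S$, the gain is at most $1.8+0.2k-12/k-2\max\{0,k-3\}\le-1.2$.

So the best sets are $\{o\}$ and $\{o,e_1,e_2,e_3\}$. Call a triple *active* if its bin takes the latter.

A bin $x\in R_w$ has weight zero, so its best sets are its cheapest single slots. If $|x|<K$, these are its available slots in $R_w$, all of level at most $K$, and $G_x^*=0$. If $|x|\ge K$, the unique best set is $\{e_3\}$, with gain $(1-\theta)\rho(x)$. These gains sum to one along each ray, so $U=3q$.

Call a point of level at most $K$ a *fault* if its bin does not take a best set or its slot is unused. By the estimates above and Lemma 4, a mapping with $J$ faults satisfies
$$\Phi(f)\le3q-\frac J{10d}.\tag{5}$$

*Step 3: the gap.* Suppose that $q$ disjoint triples exist. Activate them, move every bin on their wires one step along its wire, and fix all other bins. This mapping has $C=24q$ and $D=9q$.

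Now consider any mapping with $J$ faults. Call $w$ *clean* if no fault is within $\ell_\infty$-distance one of $R_w$. At most $3^dJ$ elements are not clean.

For a clean $w$, let $R'_w$ be the finite part of $R_w$ at levels at most $K$. Every slot of $R'_w$ is used, either by a bin of $R'_w$ or by an active triple containing $w$. Each such triple uses one of these slots. Each bin of $R'_w$ also uses one, except the bin at level $K$, which uses none. Counting shows that exactly one active triple contains $w$.

Hence the active triples with three clean elements are disjoint. An element shares a triple with at most six others, so these triples cover all but at most $7\cdot3^dJ$ elements. In the second case of Lemma 6, this forces $7\cdot3^dJ\ge3\varepsilon_0q$. By (5), every mapping then satisfies
$$\Phi(f)\le(3-\kappa)q,\qquad\text{where }\kappa=\frac{3\varepsilon_0}{70\,d\,3^d}.$$

*Step 4: rounding.* Take $m=2K$ and $H=\lceil6dm^d/\kappa\rceil$. The term $H\sum_{|x|\ge m}h(x)$ is at most $K^{O(1)}\theta^K$. It is therefore at most $m^d$ once $K$ exceeds a constant, as we may assume. So the right side of (4) is at most $3dm^d\le\kappa Hq/2$, and $N$ is polynomially bounded.

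In the first case of Lemma 6, some mapping has $\hat C=24Hq$ and $\hat D=9Hq$. Every $\varepsilon$-curve then contains a mapping with $\hat\Phi\ge(3-21\varepsilon)Hq$. In the second case, every mapping has $\hat\Phi\le(3-\kappa/2)Hq$. Thus an $\varepsilon_d$-curve with $\varepsilon_d=\kappa/50$ distinguishes the two cases. $\square$

## 6. CONCLUDING

For unit-step reversible mappings, the dimension determines which guarantee is attainable in polynomial time, assuming P ≠ NP. One dimension permits exact optimization. Two dimensions permit arbitrarily good approximation of the capacity-distortion curve, but not exact optimization. In three or more dimensions, a constant error is unavoidable in the worst case.

Three questions remain open. The first is whether the two-dimensional scheme can have an exponent independent of $\varepsilon$. The second is whether it extends to steps larger than one. The third is whether non-increasing histograms admit an approximation scheme in every fixed dimension, since the histograms of Theorem 5 are not monotone.

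## A. Application of the RMS Problem to Reversible Data Hiding

### A.1 Embedding and extraction

Group the prediction errors of an image into $d$-tuples, and classify the tuples by a complexity measure that the receiver can recompute. Represent an error $e\ge0$ by $e$, and an error $e<0$ by $-1-e$. Each complexity class and sign pattern then gives one histogram on non-negative coordinates.

A tuple in bin $x$ is replaced by the point of $f(x)$ selected by the next message digit in base $|f(x)|$. Each error changes by at most one and keeps its sign class. The receiver finds the unique bin whose image set contains the marked tuple, which reveals both the original tuple and the digit. For uniform digits, $C(f)$ is the embedded information and $D(f)$ is the expected squared error. The description of $f$ and the handling of pixel overflow are side information, and neither objective includes them.

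### A.2 Image degradation under early stopping

The analyses in [1, 2] assume that the histograms of an initial part of the scan are proportional to those of the whole image. Under this assumption, stopping after $T$ bits gives distortion $T\cdot D(f)/C(f)$, which explains the ratio problem. For one-dimensional bin pairs, $D(f)/C(f)$ is the objective of the general MHM problem plus $1/2$.

Under the same assumption, a mixture of two mappings is implemented by switching from one to the other at a single point of the scan. The assumption is needed only for these interpretations. The proofs of Theorems 1–5 do not use it.
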